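# Strings Determine the Large-Scale Trees of Recurrent PCFGs

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic context-free grammar (PCFG) is not in general determined by its distribution over strings, and strong learning results restore identifiability through assumptions such as anchoring (Clark and Fijalkow, 2020). We ask what the strings determine when there are no anchors. Call a grammar in Chomsky normal form *recurrent* if its start symbol can derive two copies of itself, and every nonterminal that can derive two copies of itself can derive the start symbol. We prove that any two recurrent PCFGs with the same string distribution, of any sizes and any degree of ambiguity, give asymptotically the same unlabeled structure to long random sentences. At length $n$ their trees can be coupled so that all brackets agree to within $o(n)$ words. Randomly sampled long clauses can be matched to within any prescribed number of words that tends to infinity. We also prove a one-sided result in which the second grammar is arbitrary, and give an estimator, with no claim to efficiency, that recovers this large-scale structure for every tight recurrent PCFG.

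## 1 Introduction

This paper is about how much of the hierarchical structure generated by a PCFG is fixed by its distribution over strings. A learner who sees only strings can recover the trees only to the extent that all grammars compatible with those strings agree about them. This is the probabilistic form of the distinction between weak and strong generative capacity (Chomsky, 1965).

The agreement cannot be exact. A list can branch to the left or to the right, and any finite set of sentences can be rebracketed by adding nonterminals. Clark and Fijalkow (2020) obtain exact identifiability by restricting the grammars. Each nonterminal must have an *anchor*, a word that only it generates, and two further conditions control ambiguity and redundancy. Their corpus study finds that anchoring fails for the clausal categories, which are the ones that carry sentential recursion. For dense grammars, Hsu et al. (2012) find that the parameters are not identifiable.

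We show that sentential recursion is itself enough to fix the structure at large scales. Our only assumption is that the underlying context-free grammar (CFG) is *recurrent*. Roughly, a sentence can contain two sentences, and any category that can contain two copies of itself can contain a sentence. Every choice of positive parameters is allowed, and the grammars being compared may have different sizes.

The starting point is the inequality behind Theorem 3.1 of Clark and Fijalkow (2020): the weight of the derivations that use a given constituent is at most the weight of the whole string. They impose conditions that make this inequality tight. We prove that in long sentences it can be reversed, up to a constant factor, a bounded movement of the brackets, and a small exceptional mass. We then remove the constant factor by studying a grammar that chooses at random, at each clause, which of two equivalent grammars to follow.

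We obtain three results.

1. Equivalent recurrent grammars have the same joint distribution of sentences and large-scale unlabeled trees, in the limit of long sentences (Theorem 3.1).
2. The long constituents of *any* grammar equivalent to a recurrent one are, with few exceptions, accounted for by nearby clauses of the recurrent one (Theorem 3.2). In particular, two unambiguous recurrent CFGs for the same language nearly agree on almost all long constituents of a uniformly random sentence (Corollary 3.1).
3. For any tight recurrent PCFG, one estimator recovers the large-scale structure from $N$ strings, on sentences whose length grows as fast as a small power of $N$ (Theorem 4.1).

These results concern neither labels nor short constituents. Section 5 shows that some assumption and some error are unavoidable.

## 2 Definitions

### Context-Free Grammars

All grammars are trim and in Chomsky normal form (CNF) over a finite alphabet $\Sigma$. We allow the start symbol $S$ on the right-hand sides of productions. A weighted CFG (WCFG) gives each production a positive weight $\theta(A\to\alpha)$. The weight of a tree is the product of the weights of its productions, and $f(w)$ is the total weight of the trees with yield $w$. A PCFG is a WCFG whose weights sum to one for each left-hand side; it is *tight* if $\sum_w f(w)=1$. Two WCFGs are *equivalent* if they have the same function $f$.

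We write $\mathbb P_n$ for the distribution on trees with $n$ words that is proportional to their weights, and $\mathbb E_n$ for its expectation. Whenever we condition on $n$, it ranges over the lengths that occur in the language.

### 2.1 Spans

A *constituent* is a nonterminal node of a tree, and a *clause* is a constituent labeled $S$. We identify a constituent with the span $[i,j]$ of its yield. The distance between $[i,j]$ and $[i',j']$ is $\max(|i-i'|,|j-j'|)$. Given $\delta\in(0,1)$, a span in a sentence of length $n$ is *long* if its length is at least $\delta n$.

### 2.2 Contexts

A *$j$-context* is a string $x$ over $\Sigma\cup\{\square\}$ with $j$ holes $\square$. Its length $|x|$ counts terminals only. We write $x[x_1,\dots,x_j]$ for the result of filling the holes from left to right. When $j=1$ we say simply *context* and abbreviate $x[y]$ to $xy$, so that contexts form a monoid with unit $\square$.

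These operations extend multilinearly to measures. For a measure $\mu$, we write $\mu(\le n)$, $\mu(=n)$ and $\mu(>n)$ for the mass on the indicated lengths. Constants $C,c>0$ may change from line to line. They may depend on the grammars and on $\delta$, but never on $n$.

## 3 Identifiability

An ambiguous grammar gives each sentence a distribution over trees, so we compare grammars by couplings. To *mark a tree at rate $r$* is to select each long clause other than the root independently with probability $r$.

**Definition 3.1.** Two WCFGs $G,G'$ are *coarsely equivalent* if both of the following hold.

**(a)** There are constants $\gamma,\gamma'>0$ with the following property. Take any $\delta\in(0,1)$, any $\lambda>0$ and any sequence $D_n\to\infty$. Draw trees from $\mathbb P_n$ and $\mathbb P'_n$, and mark them at rates $\lambda\gamma/\sqrt n$ and $\lambda\gamma'/\sqrt n$. The marked trees can be coupled so that, with probability tending to one, the yields are equal and a bijection between the marked clauses moves each by at most $D_n$.

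**(b)** There are $\epsilon_n\to0$ and couplings of $\mathbb P_n$ and $\mathbb P'_n$ under which, with probability tending to one, the yields are equal and every constituent of either tree is within $\epsilon_n n$ of a constituent of the other.

Since $D_n$ may grow arbitrarily slowly, part (a) says that the boundary errors are bounded in probability, although the clauses have length proportional to $n$. The constants $\gamma,\gamma'$ allow one grammar to use the label $S$ more often than the other.

### 3.1 Structural Conditions on Grammars

A nonterminal $A$ is *branching* if it derives a sentential form with two occurrences of $A$.

**Condition 3.1.** The start symbol is branching.

**Condition 3.2.** Every branching nonterminal derives a sentential form containing the start symbol.

A grammar is *recurrent* if it satisfies both conditions. For example, the grammar with all CNF productions is recurrent.

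Cutting a tree at its clauses divides it into *patterns*. A pattern $\alpha$ is a partial derivation from $S$, using at least one production, in which every non-root $S$ is left as a hole and every other nonterminal is expanded. Write $s(\alpha)$ for its weight, $|\alpha|$ for its number of terminals and $h(\alpha)$ for its number of holes. Its *size* is $|\alpha|+h(\alpha)$.

The next lemma is a standard reparameterization (compare Kennedy, 1975; Chi, 1999).

**Lemma 3.1.** *Let $G$ be recurrent. Let $R$ be the radius of convergence of $F(z)=\sum_w f(w)z^{|w|}$, and let $Z=F(R)$. Then $0<R,Z<\infty$. Put*

$$p(w)=f(w)R^{|w|}/Z,\qquad \kappa(\alpha)=s(\alpha)R^{|\alpha|}Z^{h(\alpha)-1}.$$

*Then $\kappa$ is a probability distribution under which the mean number of holes is one and the size has an exponential tail. The lengths of sentences lie in one residue class modulo some integer, the period, and along this class*

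$$p(=n)\sim c\,n^{-3/2}.\tag{1}$$

*Proof.* The number of trees grows at most exponentially, so $R>0$. Condition 3.1 gives $F\ge cz^aF^2$ coefficientwise for some $a\ge0$. Hence $F(z)\le 1/(cz^a)$ for $0<z<R$, and $R$ and $Z$ are finite. By trimness, the corresponding series $F_A$ of every nonterminal is finite at $R$.

Let $\mathcal C$ be the set of nonterminals that can reach $S$. The other nonterminals, and all their descendants, are nonbranching. Their equations can therefore be solved by a succession of linear systems, and their series are rational. A rational series with nonnegative coefficients that is finite at $R$ converges beyond $R$.

Let $M(z)$ be the Jacobian matrix of the grammar equations on $\mathcal C$. It is irreducible. For $0<z<R$, differentiation gives $F'_{\mathcal C}\ge M(z)F'_{\mathcal C}$ with $F'_{\mathcal C}>0$. Thus $M(R)$ has spectral radius at most one. By the Perron–Frobenius theorem, deleting the row and column of $S$ makes the spectral radius less than one.

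Replace $F_S$ by a variable $y$ in the remaining equations. By the implicit function theorem they have a positive solution for $(z,y)$ slightly beyond $(R,Z)$, and this solution dominates their least solution. Consequently

$$\Phi(z,y)=\sum_\alpha s(\alpha)z^{|\alpha|}y^{h(\alpha)}$$

converges slightly beyond $(R,Z)$.

The identity $F=\Phi(z,F)$ and its derivative give $\Phi(R,Z)=Z$ and $\Phi_y(R,Z)\le1$. If this inequality were strict, $y=\Phi(z,y)$ would have a positive solution at some $z>R$, and $F$ would converge there. So $\Phi_y(R,Z)=1$. This proves the claims about $\kappa$.

Finally, we use the smooth implicit-function schema (Flajolet and Sedgewick, 2009, Theorem VII.3; see Bell et al., 2006, for periodicity). Suppose $\Phi$ has nonnegative coefficients, is nonlinear in $y$, and has $\Phi(0,0)=\Phi_y(0,0)=0$. Suppose also that it converges beyond a positive point $(R,Z)$ at which $\Phi=Z$ and $\Phi_y=1$. Then the coefficients of its power series solution are asymptotic to $cR^{-n}n^{-3/2}$ along the smallest residue class containing their support. Condition 3.1 supplies the nonlinearity, and (1) follows. □

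Draw a pattern from $\kappa$ and fill its holes recursively with independent patterns. This critical branching process terminates almost surely. It gives a tree with $n$ words its original weight times $R^n/Z$, so conditioning on the length gives $\mathbb P_n$. From now on, *child*, *ancestor* and *depth* refer to this tree of clauses. The yield has distribution $p$, and

$$p=\sum_\alpha\kappa(\alpha)\,\alpha[p,\dots,p].\tag{2}$$

Each pattern is a single terminal or has size at least two. Hence (2) determines $p$ by induction on length.

Equivalent recurrent grammars $G,G'$ have the same $p$. Since (2) is linear in $\kappa$, the mixture

$$\kappa^\circ=(\kappa+\kappa')/2$$

generates $p$ as well. It too has mean one and an exponential tail. Everything below about a single pattern distribution applies to $\kappa^\circ$, whose associated objects carry the superscript $\circ$.

### 3.2 Outside Weights

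For $j\ge1$, let $U_j(x)$ be the total $\kappa$-weight of the partial trees of patterns whose frontier is the $j$-context $x$. Put $U_0=p$ and $U=U_1$. For $j\ge1$, let $\bar U_j$ be $U_j$ restricted to lengths at most $n$ and normalized.

The context of a clause inside its parent is called a *layer*. Layers have the distribution

$$\nu=\sum_\alpha\kappa(\alpha)\sum_{i=1}^{h(\alpha)}\alpha[p,\dots,p,\square,p,\dots,p],$$

with the hole in place $i$. Its mass is the mean number of holes, which is one, and $U=\sum_{t\ge0}\nu^t$.

A *pointed* string has one distinguished position. The *owner* of a position is the lowest clause containing it. For a pointed string $d$, let $\omega(d)$ be the probability that a tree has this yield and that its root owns the position. The total mass $\gamma$ of $\omega$ is the mean number of terminals in a pattern, so $0<\gamma<\infty$. This will be the constant in Definition 3.1.

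The *$j$-point experiment* chooses a tree with at most $n$ words, together with $j$ distinct positions in increasing order, with probability proportional to the $\kappa$-weight of the tree. By (1), its normalizing constant is

$$a_j(n)=\sum_{m\le n}\binom mj\,p(=m)\sim c_j\,n^{j-1/2}.$$

The distribution of the sentence and the positions depends only on $p$.

**Lemma 3.2.** *Fix $j\ge1$ and $J\ge0$. Then $U_j(\le n)\sim\gamma^{-j}a_j(n)$. In the $j$-point experiment, the $J$th ancestors of the owners exist and are disjoint with probability $1-o(1)$. Their joint context, together with the pointed yields of the owners, is within $o(1)$ of $\bar U_j\otimes(\omega/\gamma)^{\otimes j}$ in total variation.*

*Proof.* When these ancestors exist and are disjoint, record their context $y$, the $jJ$ layers $b$ leading down to the owners, and the pointed yields $d_i$. The outcomes with this record have total weight $U_j(y)\prod\nu(b)\prod\omega(d_i)$.

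Taking $J=0$ gives

$$\omega(\le K)^j\,U_j(\le n)\le a_j(n+jK)$$

for every $K$. This proves the asymptotic upper bound, and in particular $U(\le n)=O(\sqrt n)$.

For $j\ge2$, the outcomes in which the owner of one chosen position contains another have weight at most

$$j^2n^{j-2}\,U(\le n)\sum_{|d|\le n}|d|\,\omega(d).$$

The last sum is $o(n)$ because $\omega$ is finite. These outcomes therefore have probability $o(1)$. Hence $(1-o(1))a_j(n)\le\gamma^jU_j(\le n)$, which also holds for $j=1$. This is the lower bound.

For general $J$, restrict the layers and the $d_i$ to length at most $K$, and $y$ to length at most $n-j(J+1)K$. Each such record has $1+o(1)$ times its probability under $\bar U_j\otimes\nu^{\otimes jJ}\otimes(\omega/\gamma)^{\otimes j}$. Under this product distribution, the probability of the restriction tends to one as $n\to\infty$ and then $K\to\infty$. □

The asymptotic formula has three consequences. For fixed $K$ and $j\ge1$,

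$$U_j(\le n-K)\sim U_j(\le n),\qquad \max_{m\le n}U_j(=m)=o(n^{j-1/2}).\tag{3}$$

Next, write $\hat\mu(t)=\sum_x\mu(x)e^{-t|x|}$. For $0<t\le1$,

$$\hat U(t)=\frac1{1-\hat\nu(t)}\asymp t^{-1/2}.\tag{4}$$

Finally, let $b_1,\dots,b_t$ be layers of total length $m\le(1-\delta)n$. Under $\mathbb P_n$, the expected number of clauses reached from the root by these layers is

$$\frac{p(=n-m)}{p(=n)}\prod_i\nu(b_i)\asymp\prod_i\nu(b_i).\tag{5}$$

Here $m$ is a multiple of the period, because a layer maps sentences to sentences. In particular, the expected number of long clauses has order $\sqrt n$.

### 3.3 Locality

Call a set $\mathcal V$ of contexts *closed* if $b\mathcal V\subseteq\mathcal V$ whenever $\nu(b)>0$. The following lemma does the work of an anchor. If a random context belongs to a closed set, then a bounded part of it around the hole usually belongs already.

**Lemma 3.3.** *Fix a closed set $\mathcal V$, a pointed string $d$ and $\epsilon>0$. For every sufficiently large $J$ there is a $K$ such that, for large $n$, the one-point experiment has the following properties with probability at least $1-\epsilon$:*

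- *The $J$th ancestor of the owner exists and has length at most $K$. Call its context $y$.*
- *If the pointed sentence is $x[d]$ with $x\in\mathcal V$, then $x=ym$ for some $m\in\mathcal V$ with $|m|\le K$.*

*Proof.* Take independent $e\sim\omega/\gamma$ and $b_1,b_2,\ldots\sim\nu$. Outcomes whose owner has depth $t$ are represented by $b_t\cdots b_1[e]$. Let $E_t$ be the event that this pointed string equals $m[d]$ for some $m\in\mathcal V$. Since $\mathcal V$ is closed, the events $E_t$ increase to a limit $E_\infty$. Thus the event

$$E=(E_\infty\setminus E_J)\cup\{|b_J\cdots b_1[e]|>K\}$$

has arbitrarily small probability when $J$, and then $K$, are large.

Suppose $t\ge J$ and $E$ fails. If the sentence is $x[d]$ with $x\in\mathcal V$, then $E_J$ holds, so $x[d]=ym[d]$ with $m\in\mathcal V$ and $|m|\le K$. The distinguished position fixes the occurrence of $d$, and therefore $x=ym$.

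It remains to sum over depths. Let $T_n$ be the number of $t\ge0$ with $|b_t\cdots b_1|\le n$. Splitting a pair of such indices at the smaller one gives $\mathbb E T_n^2\le2U(\le n)^2$. By Cauchy–Schwarz, the probability of failure is at most

$$\frac{\gamma J+\gamma\,\mathbb E[T_n\mathbf 1_E]}{a_1(n)}\le o(1)+C\,\mathbb P(E)^{1/2}.\qquad\square$$

### 3.4 Mixing Two Grammars

The outside weights of equivalent grammars can be quite different. They become close after a few random layers of the mixture are inserted in each hole. Define

$$\sigma=(\square+\nu^\circ)/2,\qquad B_T=\frac1T\sum_{t=0}^{T-1}(\sigma^t)^{\otimes j},$$

where $\square$ denotes the unit mass at the empty context.

**Lemma 3.4.** *For every $j\ge1$,*

$$\lim_{T\to\infty}\limsup_{n\to\infty}\big\|\bar U_j[B_T]-\bar U_j^\circ\big\|_1=0.$$

*Proof.* Let $\mathcal M$ be the support of $U^\circ$, which is the monoid generated by the layers of $\kappa^\circ$. It is closed for $\kappa^\circ$. It contains the support of $U$, since $\nu\le2\nu^\circ$.

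Run the $j$-point experiments for $\kappa$ and $\kappa^\circ$ with the same sentence and positions. Let $X$ be the joint context of the owners in the $\kappa$-tree, and let $d_1,\dots,d_j$ be their pointed yields. Fix $\epsilon>0$. By Lemma 3.2, there is a finite set $\mathcal D$ containing all the $d_i$ with probability at least $1-\epsilon$ for large $n$.

The sentence pointed at position $i$ has the form $x_i[d_i]$ with $x_i\in\mathcal M$. Apply Lemma 3.3 to $\kappa^\circ$ and $\mathcal M$, for each $d\in\mathcal D$, with error $\epsilon/|\mathcal D|$ and common $J,K$. A set of pointed trees of probability $\epsilon$ in the one-point experiment occurs at one of the $j$ positions with probability at most

$$jn^{j-1}\epsilon\,a_1(n)/a_j(n)=O(\epsilon).$$

Let $Y$ be the joint context of the $J$th ancestors of the owners in the $\kappa^\circ$-tree. We conclude that, with probability $1-O(\epsilon)$,

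$$X=Y[m_1,\dots,m_j]\quad\text{with } m_i\in\mathcal M,\ |m_i|\le K.\tag{6}$$

By Lemma 3.2, the distributions of $X$ and $Y$ are within $o(1)$ of $\bar U_j$ and $\bar U_j^\circ$.

Let $Q$ be the Markov kernel that fills the holes with independent samples from $\sigma$. Expanding a fixed subset of holes by one layer is injective on partial trees, so $U_j^\circ Q\le U_j^\circ$. By (3), the distribution $\bar U_j^\circ Q$ puts mass $o(1)$ on lengths above $n$. It is therefore within $o(1)$ of $\bar U_j^\circ$.

Take any function $\psi$ on $j$-contexts with $|\psi|\le1$, and put $\chi=T^{-1}\sum_{t<T}Q^t\psi$. Then $|\chi|\le1$ and $|\chi-Q\chi|\le2/T$. Run the chain $Y_0=Y,Y_1,\dots$ with kernel $Q$. For each fixed $t$,

$$\begin{aligned}\mathbb E\big(\chi(Y_{t+1})-\chi(Y_t)\big)^2&=\mathbb E\chi(Y_{t+1})^2-\mathbb E\chi(Y_t)^2+2\,\mathbb E\big[\chi\cdot(\chi-Q\chi)\big](Y_t)\\&\le o(1)+4/T.\end{aligned}$$

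Every tuple $m\in\mathcal M^j$ has positive probability under $(\sigma^t)^{\otimes j}$ for some $t$, and the inserted contexts are independent of $Y$. Hence

$$\mathbb E\,|\chi(Y[m])-\chi(Y)|\le C_mT^{-1/2}+o(1).$$

Sum this over the finitely many tuples allowed in (6). The result is

$$|\mathbb E\chi(X)-\mathbb E\chi(Y)|\le O(\epsilon)+C_KT^{-1/2}+o(1).$$

Up to $o(1)$, the two expectations are the integrals of $\psi$ against $\bar U_j[B_T]$ and $\bar U_j^\circ$. All the estimates are uniform in $\psi$. Let $n\to\infty$, then $T\to\infty$, then $\epsilon\to0$. □

### 3.5 Several Clauses

We now assemble sentences from these contexts. Let $\mathcal L$ be the set of long non-root clauses of a tree.

**Lemma 3.5.** *Fix $\delta$, $q\ge1$ and $D_n\to\infty$. Let $\psi$ be a function of a sentence and a multiset of $q$ spans. Suppose that $|\psi|\le1$, and that $\psi$ changes by at most $K/D_n$ when each span moves by at most $K$. Then, uniformly in $\psi$,*

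$$\Big(\frac{\gamma}{\sqrt n}\Big)^{q}\,\mathbb E_n\sum_{\substack{B\subseteq\mathcal L\\|B|=q}}\psi(w,B)=\Big(\frac{\gamma^\circ}{\sqrt n}\Big)^{q}\,\mathbb E_n^\circ\sum_{\substack{B\subseteq\mathcal L\\|B|=q}}\psi(w,B)+o(1).$$

*Proof.* Under nesting, $B$ and the root form an ordered tree with $q+1$ vertices. There are finitely many shapes, so fix one, and let $j_v$ be the number of children of its vertex $v$. Cutting the derivation at $B$ leaves a $j_v$-context at each $v$. These pieces have the product measure $\bigotimes_vU_{j_v}$, except that no piece is the bare hole.

For signed measures $\mu_v$ on the pieces, define the multilinear form

$$\Lambda((\mu_v))=n^{(3-q)/2}\int\psi\cdot\mathbf 1[\,|w|=n\text{ and all }q\text{ spans are long}\,]\;d\bigotimes_v\mu_v .$$

For a signed measure on $j$-contexts put

$$\|\mu\|_n=\begin{cases}n^{1/2-j}\,|\mu|(\le n)&j\ge1,\\[2pt] n^{3/2}\max_{\delta n/2\le m\le n}|\mu|(=m)&j=0.\end{cases}$$

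The length of one leaf piece is determined by the other pieces, and $\sum_vj_v=q$. Counting powers of $n$ therefore gives

$$|\Lambda((\mu_v))|\le\prod_v\|\mu_v\|_n.\tag{7}$$

The same count applies if we require only that the leaves have length at least $\delta n/2$. All $U_j$ and $U_j^\circ$ have bounded seminorms. The bare hole has seminorm $n^{-1/2}$, so its exclusion can be ignored. By (1), it suffices to show that

$$\gamma^q\Lambda((U_{j_v}))=(\gamma^\circ)^q\Lambda((U^\circ_{j_v}))+o(1).$$

We replace the measures one vertex at a time, from the leaves upward. At a leaf, $U_0=U_0^\circ=p$. Consider an internal vertex $v$ with $j$ children, all already replaced. Fix $T$. For $t<T$, let $\beta_t$ be $\sigma^t$ restricted to lengths at most $K$, where $K$ is so large that each $\beta_t$ has mass at least $1-\eta$.

*Step 1: remove layers from the top of each child.* For every $i\ge0$,

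$$\|U_i^\circ-\beta_tU_i^\circ\|_n\le C\eta+o(1).\tag{8}$$

For $i\ge1$ we have $\nu^\circ U_i^\circ\le U_i^\circ$, since the left side counts the partial trees whose holes all descend from one hole of the root pattern. So $\beta_tU_i^\circ\le U_i^\circ$, and (3) compares the masses.

For $i=0$, a sentence of length $m>2K$ has at most one clause of length at least $m-K$ at each depth. So $\beta_tp\le p$ on these lengths. By (1), the mass of $\beta_tp$ at length $m$ is at least $(1-\eta-o(1))\,p(=m)$. This proves (8).

By (7), replacing the measure $U_i^\circ$ of each child by $\beta_tU_i^\circ$ changes $\Lambda$ by at most $C\eta+o(1)$.

*Step 2: give those layers to the parent.* Regard the contexts drawn from $\beta_t$ as part of the piece at $v$. Its measure becomes $U_j[\beta_t,\dots,\beta_t]$, and the children regain their previous measures. The sentence is unchanged and each span moves by at most $K$. Thus $\psi$ changes by at most $K/D_n$, which contributes $o(1)$.

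The indicator changes only if the span of some child has length within $K$ of $\delta n$. To bound this contribution, fix all pieces except the root piece and one leaf inside that span. The leaf has $O(K)$ possible lengths, each of mass $O(n^{-3/2})$. Each choice determines the length of the root piece. The second estimate in (3) then gains a factor $o(1)$ over (7).

*Step 3: replace the parent.* Average over $t<T$. The measure at $v$ is now within $C\eta$ of $U_j[B_T]$. By Lemmas 3.2 and 3.4, this is within $\epsilon_T+o(1)$ of $(\gamma^\circ/\gamma)^jU_j^\circ$, where $\epsilon_T\to0$.

Let $n\to\infty$, then $\eta\to0$, then $T\to\infty$. We have replaced $U_j$ by $(\gamma^\circ/\gamma)^jU_j^\circ$ at cost $o(1)$. The exponents $j$ sum to $q$, which proves the lemma. □

To pass from moments to distributions we need a tail bound. Let $H$ be the largest number of mutually nested members of $\mathcal L$. The minimal members of $\mathcal L$ are disjoint, so $\mathcal L$ is covered by at most $1/\delta$ downward paths and $|\mathcal L|\le H/\delta$.

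**Lemma 3.6.** *For every $t>0$, $\sup_n\mathbb E_n(1+t/\sqrt n)^H<\infty$.*

*Proof.* By (5), the expected number of chains of $q$ nested members of $\mathcal L$ is at most $CU^q(\le n)$, where $U^q$ is the $q$-fold product in the monoid of contexts. For $1\le q\le n$, equation (4) gives

$$\mathbb E_n\binom Hq\le Ce^q\,\hat U(q/n)^q\le C\big(C\sqrt{n/q}\big)^q.$$

Multiply by $(t/\sqrt n)^q$ and sum over $q$. □

### 3.6 Whole Trees

A sufficiently dense sample of clauses determines the large-scale shape of the tree.

**Lemma 3.7.** *Fix $\delta,\epsilon>0$. For all sufficiently large $\lambda$, and then all large $n$, a tree from $\mathbb P_n$ marked at rate $\lambda\gamma/\sqrt n$ has the following property with probability at least $1-\epsilon$. Every constituent is within $5\delta n$ of a marked clause, of the root, or of a one-word span.*

*Proof.* We first reduce to clauses. The expected number of patterns of size above $\log^2n$ is at most

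$$U(\le n)\,Ce^{-c\log^2n}/p(=n)=o(1).$$

Put $m=n^{0.9}$. The expected number of clauses with three children of length at least $m$ is at most

$$C\,U(\le n)\,(m^{-1/2})^2\,m^{-3/2}/p(=n)=O(n^{-1/4}).$$

Here we used the third moment of the number of holes, and the fact that the length of the third child is determined by everything else.

We may therefore assume that each clause has all but $n^{0.9}\log^2n$ of its words in its two longest children. A constituent inside its pattern contains both, one or neither of those children. Accordingly it is within $o(n)$ of a clause, or has length $o(n)$. Also, the longest child of a long clause contains at least a third of its words.

Clauses shorter than $4\delta n$ are within $4\delta n$ of a one-word span. For the others, fix $a\in(0,1)$ and put $K=\lceil a\sqrt n\rceil$. Call a clause $v$ of length at least $4\delta n$ *isolated* if both of the following hold:

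- Its $K$th ancestor, or the root if there is none, is longer than $v$ by more than $\delta n$.
- Passing repeatedly to a longest child loses more than $\delta n$ words within $K$ steps.

Suppose $v$ is isolated. Start at its ancestor of depth $jK$, the largest multiple of $K$ not exceeding $\max(0,\operatorname{depth}(v)-K)$. Descend to $v$ and continue through longest children. Stop when the layers crossed first have total length above $\delta n$; then restart the count and stop again by the same rule. This takes at most $3K$ steps and ends at a long clause. By (5), the probability that an isolated clause exists is therefore at most

$$C\sum_{j\ge0}\nu^{jK}(\le n)\cdot\big(\nu^{3K}(>\delta n)\big)^2+o(1).$$

The sum over $j$ is at most $1+U(\le n)/K=O(1/a)$. By (4),

$$\nu^{3K}(>\delta n)\le\frac{1-\hat\nu(1/n)^{3K}}{1-e^{-\delta}}=O(a).$$

So the probability is $O(a)+o(1)$, which is below $\epsilon/3$ for a suitable $a$.

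If $v$ is not isolated, it is within $\delta n$ of the root or of each of $K$ consecutive members of $\mathcal L$ along a path. Divide each of the at most $1/\delta$ maximal paths in $\mathcal L$ into segments of $\lfloor K/2\rfloor$ clauses. Any $K$ consecutive clauses contain a full segment. Lemma 3.6 gives $\mathbb E_nH=O(\sqrt n)$, so the probability that some full segment has no mark is at most $Ca^{-1}e^{-\lambda\gamma a/3}$. This is below $\epsilon/3$ for large $\lambda$. □

### 3.7 Identifiability

**Theorem 3.1.** *Any two equivalent recurrent WCFGs are coarsely equivalent.*

*Proof.* Fix $\delta,\lambda$ and $D_n$. Consider pairs consisting of a sentence and a finite multiset of spans. If two pairs have the same sentence and the same number of spans, let their distance be $\min(1,K/D_n)$, where $K$ is the least possible maximum displacement of a bijection between the spans. Otherwise let the distance be one. This is a metric.

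Let $\Psi$ be 1-Lipschitz for this metric, with values in $[0,1]$, and put

$$\Delta\Psi(w,B)=\sum_{A\subseteq B}(-1)^{|B\setminus A|}\Psi(w,A).$$

Let $\mathcal A$ be the set of clauses marked at rate $r=\lambda\gamma/\sqrt n$. Inclusion–exclusion gives

$$\mathbb E\,\Psi(w,\mathcal A)=\sum_{q\ge0}r^q\;\mathbb E_n\sum_{\substack{B\subseteq\mathcal L\\|B|=q}}\Delta\Psi(w,B).\tag{9}$$

The terms with $q>q_0$ total at most $2^{-q_0}\mathbb E_n(1+4r)^{|\mathcal L|}$ in absolute value. By Lemma 3.6 this is $O(2^{-q_0})$, uniformly in $n$. The term with $q=0$ depends only on the string distribution. Each other term is covered by Lemma 3.5, applied to $2^{-q}\Delta\Psi$.

Hence (9) has the same value for $\kappa$ and $\kappa^\circ$ up to $o(1)$, uniformly in $\Psi$. By symmetry the same holds for $\kappa'$ and $\kappa^\circ$. Kantorovich–Rubinstein duality says that the least expected distance over couplings equals the largest difference of expectations over such $\Psi$. So there are couplings of $(w,\mathcal A)$ and $(w',\mathcal A')$ under which the distance is less than one with probability tending to one. Complete each side to a marked tree using its conditional distribution. This proves (a).

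For (b), fix $\delta,\epsilon$, choose $\lambda$ by Lemma 3.7 for both grammars, and apply (a) with $D_n=\log n$. The root and the one-word spans belong to both trees. So, with probability at least $1-2\epsilon-o(1)$, every constituent of either tree is within $5\delta n+\log n$ of one in the other. Let $\delta$ and $\epsilon$ tend to zero sufficiently slowly with $n$. □

### 3.8 Arbitrary Equivalent Grammars

The locality lemma also constrains grammars that are not recurrent. For a span $\xi$ of $w$, let $\pi(\xi\mid w)$ be the conditional probability that $\xi$ is a clause under $G$. Let $\pi'(\xi\mid w)$ be the conditional probability that it is a constituent of any category under $G'$. Write $t_+=\max(t,0)$.

**Theorem 3.2.** *Let $G$ be recurrent and let $G'$ be any equivalent WCFG. For all $\delta\in(0,1)$ and $\epsilon>0$ there are $C,K$ such that, for large $n$,*

$$\mathbb E_n\sum_{\xi\ \mathrm{long}}\Big(\pi'(\xi\mid w)-C\sum_{\operatorname{dist}(\xi,\zeta)\le K}\pi(\zeta\mid w)\Big)_+\le\epsilon\sqrt n.$$

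*Proof.* Let $O_A$ and $I_A$ be the outside and inside weights of $G'$, viewed as measures on contexts and strings. Include a factor $R$ for every terminal, and a factor $1/Z$ in $O_A$. If $w=x[u]$ and $\xi$ is the span of $u$, then

$$p(w)\,\pi'(\xi\mid w)=\sum_AO_A(x)I_A(u)\le p(w).\tag{10}$$

It suffices to treat one $A$. Fixing a string $s$ derived from $A$ in (10) gives $O_A(x)\le C_0\,p(x[s])$. Fixing a context of $A$ instead gives $I_A(=m)\le C_0m^{-3/2}$. Define

$$\mathcal V=\Big\{x:\ \sup_{u:\,I_A(u)>0}\frac{I_A(u)}{p(x[u])}<\infty\Big\}.$$

By (10), this set contains the support of $O_A$. It is closed for $G$, because $p(b[w])\ge\nu(b)p(w)$.

Point $s$ at its first letter and apply Lemma 3.3 with error $\eta$ and length bound $2n$. For $x\in\mathcal V$ with $|x|\le n$, let $e(x)$ be the weight of the pointed trees for $x[s]$ on which the lemma's conclusion fails. Then $e(\le n)=O(\eta\sqrt n)$. Every other such tree has a clause with context $y$ and yield $m[s]$, as in the lemma. Therefore

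$$p(x[s])\le e(x)+\sum_{\substack{x=ym\\ m\in\mathcal V,\ |m|\le K}}U(y).$$

For the finitely many $m$ in this sum we have $I_A(u)\le C_1p(m[u])$. Consequently

$$O_A(x)I_A(u)\le C_0\,e(x)I_A(u)+C_0C_1\sum_{\substack{x=ym\\|m|\le K}}U(y)\,p(m[u]).$$

Each summand on the right is $p(w)\pi(\zeta\mid w)$ for a different span $\zeta$ within $K$ of $\xi$. Sum the remaining term over long $u$ with $|x|+|u|=n$, and divide by $p(=n)$. The result is $O(\eta\sqrt n)$, with a constant independent of $\eta$. Take $\eta$ small. □

**Corollary 3.1.** *Let $G$ be recurrent and unambiguous, let $G'$ be any equivalent WCFG, fix $\delta$, and let $D_n\to\infty$. Under $\mathbb P'_n$, the expected number of long constituents farther than $D_n$ from every clause of the sentence's $G$-tree is $o(\sqrt n)$.*

*In particular, let two unambiguous recurrent CFGs generate the same language, and choose a sentence of length $n$ uniformly. In expectation, each tree has at least $c\sqrt n$ long constituents, of which only $o(\sqrt n)$ are farther than $D_n$ from every clause of the other tree.*

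*Proof.* For unambiguous $G$, the inner sum in Theorem 3.2 vanishes unless a clause lies within $K$ of $\xi$. This gives the first claim. For the second, give every production weight one, apply the first claim in both directions, and use (5). □

The set $\mathcal V$ is defined by the finiteness of a Rényi divergence of order infinity, the kind of test used by Clark and Fijalkow (2020). The proof also yields a test that uses string weights alone. Fix any sentence $s$. For a sentence $x[u]$, give the span of $u$ the score

$$\frac{f(x[s])\,f(u)}{f(s)\,f(x[u])}$$

if $f(v)/f(x[v])$ is bounded over all sentences $v$, and score zero otherwise. This score is at least $\pi$, since $U(x)p(v)\le p(x[v])$ for every $v$. Conversely, Theorem 3.2 holds with the score in place of $\pi'$: repeat the proof with $I_A=p$ and $O_A(x)=\mathbf 1_{\mathcal V}(x)\,p(x[s])/p(s)$. In this sense every sentence is an approximate anchor for $S$.

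## 4 A Naive Estimator

We now draw $N$ independent strings from an unknown tight recurrent PCFG over $\Sigma$. By Theorem 3.1, a learner need only approach some equivalent recurrent grammar. To parse long sentences it must also approach that grammar quickly.

### 4.1 Definition of the Algorithm

For each recurrent CFG and each positive integer $b$, consider the PCFG parameters on it that are all at least $1/b$. Enumerate these compact polytopes as $\Theta_1,\Theta_2,\dots$. Once and for all, draw an independent standard Gaussian vector $g_i$ in the ambient space of each $\Theta_i$.

**Algorithm A.**

1. Compute the empirical distribution $\hat f$ of the sample.
2. For $i\le N$, let $\mathcal K_i$ be the set of $\theta\in\Theta_i$ such that $|f_\theta(w)-\hat f(w)|\le N^{-1/3}$ whenever $|w|\le\log N$.
3. For the first nonempty $\mathcal K_i$, return a point of it that minimizes $g_i\cdot\theta$. If there is none, return any grammar.

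**Theorem 4.1.** *For every tight recurrent target $G$, the following holds almost surely. There are a recurrent PCFG $G_*$ equivalent to $G$ and a constant $c>0$, both depending only on $G$ and the vectors $g_i$, such that the output $\hat G_N$ satisfies*

$$\max_{n\le N^c}\big\|\mathbb P_n^{\hat G_N}-\mathbb P_n^{G_*}\big\|_1\longrightarrow0.$$

*Consequently, the couplings of Definition 3.1 exist between $G$ and $\hat G_N$ along every sequence of sentence lengths $n_N\to\infty$ with $n_N\le N^c$.*

*Proof.* There are polynomially many strings of length at most $\log N$. By Hoeffding's inequality and the Borel–Cantelli lemma, eventually $|\hat f-f|\le N^{-1/3}$ on all of them.

Let $\mathcal Z_i=\{\theta\in\Theta_i:f_\theta=f\}$. Each $f_\theta(w)$ is a polynomial in $\theta$. By Hilbert's basis theorem, $\mathcal Z_i$ is cut out by the equations for some finite set $W_i$ of strings. If $\mathcal Z_i$ is empty, compactness shows that $\mathcal K_i$ is eventually empty. Thus the algorithm eventually selects the first $i$ with $\mathcal Z_i\neq\emptyset$, and then $\mathcal Z_i\subseteq\mathcal K_i$.

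The concave function $g\mapsto\min_{\theta\in\mathcal Z_i}g\cdot\theta$ is differentiable almost everywhere. At a point of differentiability its minimizer is unique. Let $\theta_*$ be the minimizer for $g_i$, and let $G_*$ be the corresponding grammar. On $\Theta_i$, the function

$$L(\theta)=\max_{w\in W_i}|f_\theta(w)-f(w)|+\big(g_i\cdot(\theta-\theta_*)\big)_+$$

vanishes only at $\theta_*$. The output eventually satisfies $L(\hat\theta)\le2N^{-1/3}$.

We apply the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). If $u,v$ are continuous semialgebraic functions on a compact semialgebraic set, and $u$ vanishes wherever $v$ does, then $|u|^k\le C|v|$ for some $k,C$. This gives $\|\hat\theta-\theta_*\|=O(N^{-1/(3k)})$.

Take $c<1/(3k)$. A tree with $n$ words has $2n-1$ productions, and the parameters are bounded away from zero. Its weights under $\hat\theta$ and $\theta_*$ therefore have ratio $1+o(1)$, uniformly for $n\le N^c$. The same holds after conditioning on length. Theorem 3.1 gives the last assertion. □

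If sentence length has an exponential tail, the longest training sentence has length $O(\log N)$ almost surely. The guarantee then covers sentences exponentially longer than any in the sample.

## 5 Examples

Two examples show the limits of these results. We write short non-CNF productions, which are converted to CNF in the usual way.

**Condition 3.1 cannot be dropped.** Consider

$$S\to aSa\mid aa\qquad\text{and}\qquad S\to aaS\mid aa,$$

with all probabilities $1/2$. These grammars are equivalent and unambiguous, and both satisfy Condition 3.2. When $4$ divides $n$, the first has the clause $[n/4,3n/4]$. Every constituent of the second ends at $n$ or has length at most two, so it is at distance at least $n/4-1$ from this clause.

**The errors have no fixed bound.** Consider

$$S\to P\mid PS\qquad\text{and}\qquad S\to P\mid SP,$$

both with $P\to ab\mid aSb$ and all weights one. These are unambiguous recurrent grammars for the nonempty balanced bracket strings.

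In a maximal list of three blocks $P_1P_2P_3$, the first grammar has the clause $P_2P_3$. If all three blocks have length above $K$, no constituent of the second grammar is within $K$ of it. Fix $P_1$ and $P_3$ and let $P_2$ be long. By (5), the expected number of such clauses has order $\sqrt n$. So $D_n$ cannot be replaced by a constant in Corollary 3.1.

A sentence made of three blocks of equal length has error $n/3$. Agreement on random sentences therefore cannot be strengthened to agreement on all sentences.

## 6 Applicability to Natural Language

Coordination of sentences is enough for Condition 3.1. Complement and relative clauses give Condition 3.2 for the main phrasal categories, and nonbranching recursion, such as a list of adjectives, is unrestricted. A branching category that cannot contain a clause would violate the condition; noun compounds might be analyzed this way. The proofs of Theorems 3.1 and 3.2 use only the conclusion of Lemma 3.1, so they still apply whenever the weights make that conclusion true.

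The main limitation is scale. We give no rate of convergence in $n$, and the theorems say nothing about a particular short sentence. They describe what an exact string distribution implies about the way a grammar embeds clauses. They also retain the assumption that the source is context-free.

## 7 Discussion and Conclusion

The closest earlier work is that of Clark and Fijalkow (2020), which follows the strong learning program of Clark (2013). Clark (2021a, 2021b) extends it beyond CNF and to some multiple context-free grammars. These results recover labels and parameters exactly, within classes designed to have one grammar for each distribution. Our class contains many grammars for the same distribution, and we identify structure that they all share. Neither our class nor that of Clark and Fijalkow contains the other; in particular, they exclude $S$ from right-hand sides. Theorem 3.2 applies to a competing grammar of either kind.

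Hsu et al. (2012) study identifiability of parameters at a fixed grammar size, outside a set of measure zero. Parley et al. (2026) study learning from local statistics in grammars of uniform depth. Our results compare grammars of different sizes, admit no exceptional parameters, and rely on unbounded depth.

Several of our tools have established antecedents. The decomposition into layers is the spine decomposition of a branching process (Lyons et al., 1995). Large critical trees and their bracketings have the continuum limits described by Aldous (1993, 1994), and marking at rate $n^{-1/2}$ appears in Aldous and Pitman (1998). Those limits describe the tree alone, whereas we must also preserve every word of its yield. The averaging in Lemma 3.4 is in the spirit of shift-coupling (Aldous and Thorisson, 1993). Lemma 3.3 is analogous to synchronization results for finite-state systems, such as the transition blocks of Allahbakhshi and Quas (2013).

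We have not proved coarse equivalence when only one grammar is recurrent; in that case we have the one-sided Theorem 3.2. Effective bounds in Lemma 3.3 and an efficient estimator also remain open. Within the recurrent class, however, getting the string probabilities exactly right forces a grammar to get the large-scale trees right as well.
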